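# Tight Approximation Bounds for Single-Origin Constant Capacity Fixed-Charge Network Design

Claude

*Autonomous unpublished manuscript*

**Keywords:** network design; hardness of approximation; polyhedral methods

## Abstract

Constant capacity fixed-charge network design selects arcs, each able to carry $L$ unit commodities, and routes the commodities on them at minimum cost. The problem is known to be NP-complete for $L=2$. This paper determines how well it can be approximated when all commodities share one origin. In this case, one minimum cost flow computation gives a factor of $L$. Using Label Cover, we show that for every fixed $L\ge2$ and $\epsilon>0$, a factor of $L-\epsilon$ is NP-hard, even on acyclic networks whose arcs all have the same cost. We also show, without any complexity assumption, that the worst-case integrality gap of the arc flow formulation remains $L$ after three classes of inequalities are added: the strong inequalities, all valid inequalities in the routing variables, and all aggregate-flow inequalities from node partitions with a fixed number of parts. The hardness requires many destinations. For one origin, fixed $L$, and a fixed number of destinations, we give a polynomial-time approximation scheme.

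## 1. Introduction

A carrier pays for a truck, and a telecommunications provider pays for a link, whether or not it is full. The simplest planning method ignores this fact: it spreads each fixed cost over the capacity of the arc and solves a linear flow problem (Balinski (1961)). If an arc holds $L$ units and all traffic has one origin, this method overpays by at most a factor of $L$. The goal of this paper is to decide whether better algorithms or stronger formulations can improve that guarantee.

Cui and Mirchandani (n.d.) study network design with a constant arc capacity limit (NDCL). They show that the problem is NP-complete for every fixed $L\ge 2$, using commodities with many different origins. They then strengthen its formulation with strong, cover, two-partition flow cover, three-partition flow cover, and incompatible $r$-arc-commodity inequalities.

This paper establishes the limits of both contributions for single-origin instances and fixed $L\ge2$. First, we strengthen NP-completeness to a tight inapproximability bound. Unless P = NP, the factor $L$ is the best possible (Theorem 1). If all arcs have fixed cost $f>0$ and routing cost $c\ge 0$, the best factor is exactly $L(f+c)/(f+Lc)$ (Theorem 2). Second, we construct examples on which all five families of inequalities together leave an integrality gap arbitrarily close to $L$, the worst-case gap without them (Theorem 3). Finally, we show that a fixed number of destinations allows a polynomial-time approximation scheme (Theorem 4).

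Earlier lower bounds for fixed-charge flow use capacities that grow with the approximation factor. Even et al. (2005) and Chakrabarty et al. (2015) prove Label Cover hardness for one source and one sink in directed networks with nonuniform capacities. Chakrabarty et al. (2013) extend this to undirected networks, and Chen et al. (2025) study the approximability of fixed-charge transportation problems. For bounded capacity, single-origin NDCL contains set cover with sets of size at most $L$, for which Trevisan (2001) proves a lower bound of $\ln L-O(\ln\ln L)$. We know of no earlier bound that matches the factor $L$ for any fixed $L\ge 2$.

On the polyhedral side, Padberg et al. (1985) introduce flow cover inequalities, and Atamtürk et al. (2016) extend them to three-partitions with constant capacity. Chakrabarty et al. (2015) show that knapsack cover inequalities leave a large gap when capacities are large and nonuniform. The closest work to our approximation scheme is Chopra et al. (1998). They treat one source and one sink when any number of capacity batches may be bought on an arc, giving an exact algorithm for few batches and a near-optimal heuristic for many. In NDCL each arc can be bought only once, so routes also compete for capacity.

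Section 2 defines the problem and proves the hardness results. Section 3 gives the examples for the strengthened formulation. Section 4 presents the approximation scheme, and Section 5 concludes.

## 2. Model and Hardness

### 2.1. Problem Definition

We are given a directed graph $G=(N,A)$, nonnegative rational fixed costs $f_a$ and routing costs $c_a$, and a set $K$ of unit commodities. Throughout the paper, $L\ge2$ is a fixed integer and all commodities have the same origin $s$. Commodity $k$ has destination $t_k\neq s$. Let $A^+(v)$ and $A^-(v)$ be the arcs leaving and entering node $v$. The *single-origin NDCL problem* is

$$\min\ \sum_{a\in A}(f_az_a+c_ax_a) \tag{1}$$

subject to

$$\sum_{a\in A^+(v)}x^k_a-\sum_{a\in A^-(v)}x^k_a=\mathbf 1[v=s]-\mathbf 1[v=t_k],\qquad v\in N,\ k\in K, \tag{2}$$

$$x_a=\sum_{k\in K}x_a^k\le Lz_a,\qquad a\in A, \tag{3}$$

$$x_a^k,\ z_a\in\{0,1\},\qquad a\in A,\ k\in K. \tag{4}$$

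We write OPT for its optimal value and call $x_a$ the *load* of arc $a$.

Let $b_s=|K|$, and let $b_v=-|\{k:t_k=v\}|$ for $v\ne s$. A *feasible flow* is a vector $x\in\{0,\dots,L\}^A$ with net outflow $b_v$ at every node $v$. The loads of a solution form a feasible flow. Conversely, a feasible flow decomposes into one path per commodity and some cycles, which can be dropped. Hence OPT is the minimum, over feasible flows, of

$$g(x)=\sum_{a\in A}\bigl(f_a\mathbf 1[x_a>0]+c_ax_a\bigr).$$

Put $w_a=f_a/L+c_a$ and $w(x)=\sum_a w_ax_a$. Let $\rho$ be the least number at least 1 such that $f_a+c_a\le\rho w_a$ for all $a$. Then $\rho\le L$. The following upper bound is standard.

**Proposition 1.** *On a feasible instance, a feasible flow minimizing $w$ can be found in polynomial time. It costs at most $\rho$ times the value of the LP relaxation of (1)–(4).*

*Proof.* Every LP solution has $z_a\ge x_a/L$, so it costs at least $w(x)$. The minimum of $w$ over fractional flows is attained by an integral flow. An arc with load $x_a\ge1$ costs at most $(f_a+c_a)x_a\le\rho w_ax_a$. □

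### 2.2. Label Cover and Mixers

A *Label Cover* instance consists of a bipartite graph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. We write $u(e)\in U$ and $v(e)\in V$ for the ends of $e$. A labeling $\lambda:U\cup V\to\Sigma$ satisfies $e$ if $\pi_e(\lambda(u(e)))=\lambda(v(e))$. The *value* of the instance is the largest fraction of edges satisfied by one labeling. We use the following theorem of Arora et al. (1998) and Raz (1998), in the regular form of Feige (1998).

> For every $\delta>0$, there are constants $|\Sigma|$, $d_U$, and $d_V$ such that it is NP-hard to distinguish value 1 from value at most $\delta$, on instances where all vertices of $U$ have degree $d_U$ and all vertices of $V$ have degree $d_V$.

The reduction builds blocks in which a small flow can share almost no arcs, and it offers one copy of each block per label. To save on fixed costs, a flow must concentrate on a few copies, and these copies give short lists of labels. The difficulty is that commodities with a common origin are interchangeable, so units can exchange routes whenever they meet. We arrange the blocks so that such exchanges do not affect the decoding.

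Fix an integer $M\ge3$. A *mixer of width $B$* has $M$ layers of $B$ nodes. Each node has $L$ numbered input ports and $L$ numbered output ports. The output ports of each layer except the last are matched bijectively to the input ports of the next layer, and each matched pair is a directed edge. This leaves $LB$ free input ports in the first layer and $LB$ free output ports in the last. Define

$$\alpha=\frac1M\,(9M2^L)^{-M}.$$

The next lemma uses the well-known local sparsity of random graphs (see, e.g., Arora et al. (2006)). It is essential that $\alpha$ does not depend on $B$.

**Lemma 1.** *For every $B\ge1$, there is a mixer of width $B$ in which any $\varphi\le\alpha B$ edge-disjoint paths from the first layer to the last cover at least $(M-2)\varphi$ nodes.*

*Proof.* Choose the matchings independently and uniformly. Fix a set $S$ of $n$ nodes, where $1\le n\le M\alpha B$, and let $m=\lceil(1+1/M)n\rceil$. If $S$ spans at least $m$ edges, then some $m$ of its $Ln$ output ports are matched into $S$. For $m$ specified ports, this has probability at most $(n/B)^m$. The probability that some set of size $n$ spans at least $m$ edges is therefore at most

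$$\binom{MB}{n}2^{Ln}\Bigl(\frac nB\Bigr)^{n+n/M}\le\Bigl(3M2^L\Bigl(\frac nB\Bigr)^{1/M}\Bigr)^n\le3^{-n}.$$

These bounds sum to less than one. Thus, in some mixer, every set $S$ of at most $M\alpha B$ nodes spans at most $(1+1/M)|S|$ edges.

The given paths cover a set $S$ of at most $M\varphi\le M\alpha B$ nodes and use $(M-1)\varphi$ distinct edges. Hence $|S|\ge M(M-1)\varphi/(M+1)\ge(M-2)\varphi$. □

### 2.3. Construction

Set

$$C=L^{M^2},\qquad H=\frac{CL}{\alpha},\qquad \delta=\frac1{M^3C^2H^2}, \tag{5}$$

and take a Label Cover instance with degrees $d_U$ and $d_V$. The flow will pass through $M$ *phases*, and each pair of phases will test its own Label Cover edge. Requiring soundness for every pair follows the multi-prover system of Feige (1998) and the multilayered Label Cover of Dinur et al. (2005).

**Threads.** Let $J=\{ij:1\le i<j\le M\}$ and $\Omega=E^J\times\{1,\dots,L\}$. An element $\omega=((e_{ij})_{ij\in J},r)$ of $\Omega$ is a *thread*. Number the edges at each vertex of $U\cup V$. For a phase $h$, we split the information in $\omega$ into two parts.

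- The *$h$-view* records $u(e_{hj})$ for $j>h$, records $v(e_{ih})$ for $i<h$, and records the whole edge $e_{ij}$ when $h\notin\{i,j\}$.
- The *$h$-port* records $r$, the number of $e_{hj}$ at $u(e_{hj})$ for $j>h$, and the number of $e_{ih}$ at $v(e_{ih})$ for $i<h$.

Threads correspond bijectively to pairs consisting of an $h$-view and an $h$-port. There are $LB_h$ possible $h$-ports, where $B_h=d_U^{M-h}d_V^{h-1}$.

**The skeleton.** For each $h$, fix one mixer of width $B_h$ from Lemma 1. Index its free input ports, and also its free output ports, by the $h$-ports. Phase $h$ consists of one such mixer for each $h$-view, all wired identically.

Each thread $\omega$ thus owns one input port and one output port in every phase. Add nodes $s_\omega$ and $t_\omega$, and give $\omega$ the following edges: from $s_\omega$ to its input port in phase 1, from its output port in each phase $h<M$ to its input port in phase $h+1$, and from its output port in phase $M$ to $t_\omega$.

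The resulting acyclic graph is the *skeleton*. It has $M^2|\Omega|/L$ mixer nodes, each with $L$ entering and $L$ leaving edges.

**The labeled network.** For every mixer node $y$ and every *label* $\sigma\in\Sigma^J$, create a *hub* $(y,\sigma)$. The skeleton edges give *links* as follows.

1. An edge $(y,y')$ inside a mixer gives a link from $(y,\sigma)$ to $(y',\sigma)$ for every $\sigma$. Each mixer therefore has one *copy* per label.
2. The edge $(y,y')$ of thread $\omega$ from phase $j-1$ to phase $j$ gives, for every $\sigma$, a link from $(y,\sigma)$ to $(y',\sigma')$. Here $\sigma'_{ij}=\pi_{e_{ij}}(\sigma_{ij})$ for all $i<j$, and the other coordinates are unchanged.
3. An edge $(s_\omega,y)$ gives links from $s_\omega$ to all hubs $(y,\sigma)$. An edge $(y,t_\omega)$ gives links from all hubs $(y,\sigma)$ to $t_\omega$.

Each $s_\omega$ supplies one unit and each $t_\omega$ demands one unit. A link has capacity 1 and is free. A hub has capacity $L$ and costs 1 if it is used.

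A feasible flow always exists. At each mixer node, pair the input and output ports that have the same number. This splits the skeleton into $|\Omega|$ edge-disjoint paths, which we call *strands*. A strand and a label in phase 1 determine a path in the labeled network, called a *lift* of the strand. Any choice of one lift per strand is feasible.

**The NDCL instance.** We obtain a uniform capacity and a single origin in three steps. The second is the textbook removal of arc capacities (Ahuja et al. (1993)).

1. Replace each hub by a *paid arc* with fixed cost 1. Links enter at its tail and leave from its head.
2. Replace each link $(y,y')$ by a node $q^-$ with demand 1, a node $q^+$ with supply 1, and the arcs $(y,q^-)$, $(q^+,q^-)$, and $(q^+,y')$. Their loads must be $\eta$, $1-\eta$, and $\eta$ for some $\eta\in\{0,1\}$, which represents the load of the link.
3. Add the origin $s$, with one arc to each node of supply 1. Make each such node the destination of $L-1$ commodities. Make each node of demand 1 the destination of one commodity.

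All other fixed costs and all routing costs are zero.

There are equally many supply and demand nodes, so $|K|$ is $L$ times the number of arcs leaving $s$. All these arcs must be full, and each supply node forwards exactly one unit. Feasible flows of the NDCL instance therefore correspond to integral feasible flows of the labeled network, with the same cost. The NDCL network is acyclic, and each of its directed paths has at most four arcs.

### 2.4. Computational Hardness

**Lemma 2.** *If the Label Cover instance has value 1, then $\mathrm{OPT}\le M^2|\Omega|/L$.*

*Proof.* Let $\lambda$ satisfy all edges. For a mixer in phase $h$, select the copy with label

$$\sigma_{ij}=\begin{cases}\lambda(u(e_{ij}))&\text{if }h<j,\\ \lambda(v(e_{ij}))&\text{if }h\ge j.\end{cases}$$

The vertices in this formula are determined by the view of the mixer, so the label is well defined. Since $\lambda$ satisfies every edge, each thread edge between two phases has a link joining the selected copies. The selected copies thus form a copy of the skeleton. Send one unit on each of its edges. This uses one hub per mixer node. □

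Now consider any integral feasible flow in the labeled network. Decompose it into $|\Omega|$ paths, called *units*, one from each $s_\omega$. A copy of a mixer in phase $h$ is *heavy* if more than $\alpha B_h$ units use it, and *light* otherwise.

**Lemma 3.** *At most $C$ units use the links of any one skeleton edge. Each mixer has at most $H$ heavy copies.*

*Proof.* A backward walk from a skeleton edge meets at most $M^2$ mixer nodes and has $L$ choices at each. So at most $C$ of the nodes $s_\omega$ can reach that edge, and each sends one unit. A mixer in phase $h$ has $LB_h$ entering edges, so its copies together receive at most $CLB_h$ units. At most $CL/\alpha=H$ of them are heavy. □

**Lemma 4.** *If the Label Cover instance has value at most $\delta$, then at most $|\Omega|/M$ units use heavy copies in two or more phases.*

*Proof.* Fix phases $i<j$. We count the units that use heavy copies in both.

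Suppose a unit leaves phase $i$ on thread $\omega$. Its skeleton route through phases $i+1,\dots,j-1$ is described by a word $\tau\in\{1,\dots,L\}^{M(j-i-1)}$, which lists the output port it takes at each node. There are at most $C$ words. Let $F_\tau(\omega)$ be the thread on which this route enters phase $j$.

Crossing a phase $h$ preserves the $h$-view. The new $h$-port depends only on the old $h$-port and on $\tau$, because all mixers of the phase are wired identically. So the crossing changes only $r$ and the coordinates whose index contains $h$, and for fixed $\tau$ their new values depend only on their old values. For $i<h<j$, the coordinate $e_{ij}$ is not among them. Consequently,

$$F_\tau\text{ preserves }e_{ij},\text{ and the other coordinates of }F_\tau(\omega)\text{ do not depend on }e_{ij}. \tag{6}$$

Fix $\tau$ and all coordinates of $\omega$ except $e_{ij}$. Write $\omega(e)$ for the thread with $e_{ij}=e$. The $i$-view of $\omega(e)$ depends only on $u(e)$. By (6), the $j$-view of $F_\tau(\omega(e))$ depends only on $v(e)$. Each $u\in U$ therefore determines a mixer of phase $i$, and each $v\in V$ determines a mixer of phase $j$.

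Let $\Lambda(u)$ and $\Lambda(v)$ be the sets of $ij$-coordinates of the labels of the heavy copies of these mixers. By Lemma 3, each list has at most $H$ elements. Call $e$ *matched* if $\pi_e$ maps some element of $\Lambda(u(e))$ into $\Lambda(v(e))$. Choosing a uniform element of each nonempty list satisfies every matched edge with probability at least $1/H^2$. Hence at most $H^2\delta|E|$ edges are matched.

Suppose a unit leaves a heavy copy in phase $i$ on $\omega(e)$, follows $\tau$, and enters a heavy copy in phase $j$. The $ij$-coordinate of its label changes only on entering phase $j$, where, by (6), the map $\pi_e$ is applied. Thus $e$ is matched.

Sum over the words and over the $|\Omega|/|E|$ choices of the other coordinates. The units being counted leave phase $i$ on at most $CH^2\delta|\Omega|$ threads. By Lemma 3, there are at most $C^2H^2\delta|\Omega|$ such units. Summing over fewer than $M^2$ pairs and using (5) proves the lemma. □

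**Lemma 5.** *If the Label Cover instance has value at most $\delta$, then $\mathrm{OPT}\ge(M-2)^2|\Omega|$.*

*Proof.* By Lemma 4, the number of passages of units through light copies is at least

$$(M-1)(1-1/M)|\Omega|\ge(M-2)|\Omega|.$$

The units in one copy follow edge-disjoint paths, since links have capacity 1. By Lemma 1, a light copy with $\varphi$ units has at least $(M-2)\varphi$ used hubs. Different copies have disjoint sets of hubs. □

**Theorem 1.** *For every fixed $L\ge2$ and $\epsilon>0$, it is NP-hard to approximate the single-origin NDCL problem within a factor of $L-\epsilon$. This holds on feasible acyclic instances with $f_a\in\{0,1\}$, $c_a=0$, and at most four arcs on any directed path.*

*Proof.* Choose $M$ with $L(1-2/M)^2>L-\epsilon$, and take hard Label Cover instances for the value of $\delta$ in (5). The numbers $|J|$, $|\Sigma|$, and $B_h$ are constants. The mixers can therefore be found by exhaustive search, and the construction takes polynomial time. The ratio of the bounds in Lemmas 5 and 2 is $L(1-2/M)^2$. □

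The proof extends to networks in which all arcs are alike, where it again matches Proposition 1.

**Theorem 2.** *Fix $L\ge2$, rationals $f>0$ and $c\ge0$, and $\epsilon>0$. On feasible acyclic single-origin instances with $f_a=f$ and $c_a=c$ for all arcs, it is NP-hard to approximate the NDCL problem within a factor of*

$$\frac{L(f+c)}{f+Lc}-\epsilon.$$

*Proof.* Let $m_0$ be the number of unpaid arcs. Replace each paid arc by a path of $T=Lm_0$ arcs, and give all arcs the costs $f$ and $c$. In every feasible flow, the loads of the hubs sum to $M^2|\Omega|$. The flow of Lemma 2 now costs at most

$$TM^2|\Omega|(f/L+c)+m_0(f+Lc)\le T(M^2+1)|\Omega|(f/L+c).$$

In the case of Lemma 5, every feasible flow costs at least $T(M-2)^2|\Omega|(f+c)$. The ratio tends to $L(f+c)/(f+Lc)$ as $M$ grows. □

For example, when $L=2$, the threshold is 2 for minimizing the number of arcs used and $4/3$ when $f=c=1$.

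We can also join a common source to all $s_\omega$, and all $t_\omega$ to a common sink, by free links in the labeled network. Replacing hubs by arcs then gives the following bound. It is tight by the proof of Proposition 1.

**Corollary 1.** *For every fixed $L\ge2$ and $\epsilon>0$, directed fixed-charge flow with one source, one sink, and capacities in $\{1,L\}$ is NP-hard to approximate within a factor of $L-\epsilon$.*

## 3. Limits of Strengthening the NDCL Model

Theorem 1 does not by itself limit a family of inequalities whose separation problem is hard. In this section, we give examples that apply regardless of separation and need no complexity assumption.

### 3.1. Three Classes of Inequalities

Fix an integer $p\ge2$. Given a partition of $N$ into at most $p$ parts, its *partition relaxation* is the set of vectors $(x_a,z_a)_{a\in A}$ such that $z_a\in\{0,1\}$, $x_a\in\{0,\dots,Lz_a\}$, and each part $S$ has net outflow $\sum_{v\in S}b_v$. Let $\mathrm{LP}_p$ be the value of the LP relaxation of (1)–(4) after we add:

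- **(I)** the strong inequalities $x_a^k\le z_a$;
- **(II)** every inequality in the routing variables alone that is valid for (2)–(4);
- **(III)** every inequality valid for some partition relaxation with at most $p$ parts.

The incompatible $r$-arc-commodity inequalities belong to class (II). The cover inequalities and the two- and three-partition flow cover inequalities are derived from partition relaxations, so they belong to class (III) with $p=3$.

### 3.2. Example for the Strengthened Formulation

Fix $M\ge3$ and $0<\epsilon\le1$, and let $\delta$ be as in (5). Let $\Sigma$ be a cyclic group of order at least $2/\delta$, and put $Q=|\Sigma|^{|J|}$. Choose an integer $d>4\delta^{-2}\ln|\Sigma|$ and a $d$-regular bipartite graph with girth greater than $2|J|p^2Q/\epsilon$. Regular graphs of any such degree and arbitrarily large girth exist (Erdős and Sachs (1963)), and a bipartite double cover does not decrease the girth.

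Let each $\pi_e$ be an independent uniform translation of $\Sigma$. By Hoeffding's inequality, a fixed labeling satisfies more than $\delta|E|$ edges with probability at most $\exp(-\delta^2|E|/2)$. There are $|\Sigma|^{2|E|/d}$ labelings, so some choice of translations has value at most $\delta$. Fix this choice and apply the construction of Section 2.3.

Since the maps are permutations, each strand has $Q$ lifts, exactly one through each copy of each of its edges. Call a random choice of one lift per strand *balanced* if the lift of every strand is uniformly distributed. Under any balanced choice, each link has expected load $1/Q$ and each hub has expected load $L/Q$. All balanced choices therefore give the same expected load on every NDCL arc.

**Lemma 6.** *Mark any set of at most $p^2Q/\epsilon$ mixers. There is a balanced choice in which, for each marked mixer, all strands through it always use the same copy.*

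*Proof.* Let $W$ be the set of Label Cover vertices that occur in the views of the marked mixers, either as entries or as ends of entries. Then $|W|\le2|J|p^2Q/\epsilon$, so $W$ induces a forest.

Independently for each $ij\in J$, draw a labeling $\lambda_{ij}$ as follows. Give one root of each tree of this forest a uniform label, and propagate the labels so that all edges inside $W$ are satisfied. Label the vertices outside $W$ uniformly. Each vertex then has a uniform label.

Consider a strand and a pair $ij$. Let $e=(u,v)$ be the $ij$-coordinate of the thread on which the strand enters phase $j$. A lift has some value $\sigma$ in label coordinate $ij$ before phase $j$, and the value $\pi_e(\sigma)$ from phase $j$ on. Choose

$$\sigma=\begin{cases}\lambda_{ij}(u)&\text{if }u\in W,\\ \pi_e^{-1}(\lambda_{ij}(v))&\text{otherwise.}\end{cases}$$

These choices are uniform and independent over $ij$, so the lift is uniform. Moreover, $\pi_e(\sigma)=\lambda_{ij}(v)$ whenever $v\in W$.

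Along the strand, the $ij$-coordinate of the thread changes only in phase $i$, which preserves its end in $U$, and in phase $j$, which preserves its end in $V$. Thus the $ij$-entry of the strand's $h$-view determines $u$ when $h<j$ and determines $v$ when $h\ge j$. At a marked mixer, this vertex lies in $W$, and the label coordinate is its value under $\lambda_{ij}$. The label is therefore the same for all strands through that mixer. □

**Theorem 3.** *For every fixed $L\ge2$ and $p\ge2$, the supremum of $\mathrm{OPT}/\mathrm{LP}_p$ over feasible single-origin instances with $\mathrm{OPT}>0$ is exactly $L$.*

*Proof.* Proposition 1 gives the upper bound. For the lower bound, use the example above. Choose the lifts independently and uniformly, decompose the resulting NDCL flow into commodity paths, and let $(\bar x_a^k)$ be the expected routing. Set $\bar z_a=(1+\epsilon)/Q\le1$ on paid arcs and $\bar z_a=1$ on all other arcs.

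The routing is a convex combination of feasible routings, so it satisfies (2) and class (II). Paid arcs have load $L/Q$, so (3) holds.

For class (I), only paid arcs need checking. Each arc leaving the head of a paid arc $a$ ends at the node $q^-$ of a link. This node has no leaving arc and is the destination of one commodity. A commodity can use $a$ only if it belongs to such a link and that link is used. Hence $\bar x_a^k\le1/Q\le\bar z_a$.

For class (III), fix a partition. Group the paid arcs into at most $p^2$ *bundles* according to the parts containing their tails and heads. Call a bundle *small* if it has fewer than $Q/\epsilon$ arcs. Mark every mixer that has a hub in a small bundle, and draw a flow from Lemma 6. We turn this flow into a random point of the partition relaxation.

- On unpaid arcs, keep the load and set $z_a=1$.
- In a small bundle, each load is 0 or $L$. Keep it and set $z_a=x_a/L$, which has expectation $1/Q$.
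- In any other bundle, with $n$ arcs and total load $Y$, pack the load onto $\lceil Y/L\rceil$ arcs and open only those. Then permute the arcs of the bundle uniformly at random.

The last operation preserves the net outflow of every part. Since $\mathbb E[Y]=nL/Q$, each arc of such a bundle still has expected load $L/Q$. It is open with probability at most $1/Q+1/n\le(1+\epsilon)/Q$.

The mean of this random point has loads $\bar x_a$ and design values at most $\bar z_a$. The convex hull of the relaxation is closed under raising a design value toward 1. It therefore contains $(\bar x_a,\bar z_a)_{a\in A}$, and class (III) holds.

There are $QM^2|\Omega|/L$ paid arcs, so $\mathrm{LP}_p\le(1+\epsilon)M^2|\Omega|/L$. By Lemma 5,

$$\frac{\mathrm{OPT}}{\mathrm{LP}_p}\ge\frac{L(1-2/M)^2}{1+\epsilon}.$$

Let $M$ grow and let $\epsilon$ tend to zero. □

## 4. Few Destinations

The construction in Section 2 uses many destinations. We now show that, unless P = NP, every constant-factor hardness proof for one origin and fixed $L$ must do so. The algorithm cuts the network at levels that carry little flow and joins the pieces by dynamic programming, in the spirit of Baker (1994). Its levels come from dual potentials, so the network can be arbitrary.

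### 4.1. Flows with Bounded Supply

Consider a directed graph with capacities $L$ and integer net supplies whose positive entries sum to at most $R$, where $R\ge1$. Each arc has a length $\ell_a\ge0$ and a cost function $\gamma_a$ with $0\le\gamma_a(\eta)\le\ell_a\eta$ for $\eta=0,\dots,L$. For a flow $\xi$, write $\gamma(\xi)=\sum_a\gamma_a(\xi_a)$ and $\ell(\xi)=\sum_a\ell_a\xi_a$. All flows below are integral.

**Lemma 7.** *For fixed $R$ and a fixed integer $m\ge2$, there is a polynomial-time algorithm that, on a feasible instance, returns a feasible flow $\hat\xi$ with*

$$\gamma(\hat\xi)\le\gamma(\xi)+\frac2m\,\ell(\xi)\qquad\text{for every feasible flow }\xi.$$

*Proof.* We use induction on $m$, for all $R$ at once. Let $\xi^*$ minimize $\ell$, and put $\Phi=\ell(\xi^*)$. Since $\gamma(\xi^*)\le\Phi\le\ell(\xi)$, this flow settles the case $m=2$. We now pass from $m$ to $m+1$.

Take optimal dual potentials $\mu$ for $\xi^*$, and put $\Delta_a=\mu(v')-\mu(v)$ for $a=(v,v')$. Thus $\xi_a^*=0$ if $\ell_a>\Delta_a$, and $\xi_a^*=L$ if $\ell_a<\Delta_a$. Fix a feasible $\xi$, and let $X=\ell(\xi)-\Phi$. Since $\xi-\xi^*$ is a circulation,

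$$X=\sum_a(\ell_a-\Delta_a)(\xi_a-\xi^*_a)\ge\sum_a\xi_a(\ell_a-\Delta_a)_+. \tag{7}$$

For real $\theta$, let $S_\theta=\{v:\mu(v)\le\theta\}$, and let $\beta(\theta)$ be the flow of $\xi$ entering $S_\theta$. By (7),

$$\int\beta(\theta)\,d\theta=\sum_a\xi_a(-\Delta_a)_+\le X.$$

Call $\theta$ *good* if $\beta(\theta)\le(m-1)R$, and *bad* otherwise. The bad levels have measure at most $X/((m-1)R)$. Every node set has net outflow at most $R$, so at a good level the flow crossing in both directions totals at most $R'=(2m-1)R$.

The sets $S_\theta$ at good levels form a chain from the empty set to the whole node set. Call the differences of consecutive sets *bands*, and let $I$ be the set of arcs with both ends in one band. Arcs of $I$ cross only bad levels. At such a level, their net flow out of $S_\theta$ is at most $R$ plus the flow entering $S_\theta$ on arcs outside $I$. Integrating gives

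$$\sum_{a\in I}\xi_a\Delta_a\le\frac X{m-1}+\sum_{a\notin I}\xi_a(-\Delta_a)_+.$$

Add $\sum_{a\in I}\xi_a(\ell_a-\Delta_a)$ to both sides and use (7). We obtain

$$\sum_{a\in I}\ell_a\xi_a\le\frac{m}{m-1}X. \tag{8}$$

Fixing $\xi$ outside $I$ leaves a feasible flow problem in each band, with total supply at most $R+2R'$. Apply the algorithm for $m$ to each band. By (8), the combined flow costs at most $\gamma(\xi)+2X/(m-1)$.

We can find a flow at least this good without knowing $\xi$. A *state* is a set $S_\theta$ together with loads in $\{0,\dots,L\}$, totaling at most $R'$, on the arcs crossing it. There are polynomially many states. Allow a transition from a state on $S$ to a state on $S'\supsetneq S$ if their loads agree on arcs crossing both sets and the resulting problem on $S'\setminus S$ is feasible. Charge the cost of the recursive solution on $S'\setminus S$, plus the cost of the arcs that cross $S'$ but not $S$.

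A path of states from the empty set to the whole node set defines a feasible flow and charges every arc once. The good levels of $\xi$ give one such path. A shortest path therefore costs at most $\gamma(\xi)+2X/(m-1)$.

Return the better of this flow and $\xi^*$. Its cost exceeds $\gamma(\xi)$ by at most

$$\min\Bigl\{\Phi,\frac{2X}{m-1}\Bigr\}\le\frac2{m+1}\Phi+\frac{m-1}{m+1}\cdot\frac{2X}{m-1}=\frac{2}{m+1}\ell(\xi).$$

The recursion has constant depth and makes polynomially many calls at each level. □

### 4.2. Approximation Scheme

**Theorem 4.** *Fix $L$, $\kappa$, and $\epsilon>0$. Consider feasible single-origin instances in which at most $\kappa$ destinations have a total demand that is not a multiple of $L$. A solution of cost at most $(1+\epsilon)\mathrm{OPT}$ can be found in polynomial time. In particular, this holds for instances with at most $\kappa$ destinations.*

*Proof.* Let $x^*$ minimize $w$, and let $\bar w_a$ be the reduced costs for optimal dual potentials. Compute $y\in\{0,L\}^A$ such that:

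- $y_a=x_a^*$ whenever $x_a^*\in\{0,L\}$;
- the net outflow of $y$ at each node $v$ lies between $L\lfloor b_v/L\rfloor$ and $L\lceil b_v/L\rceil$;
- $w(y)\le w(x^*)$.

This is possible in polynomial time. The first two conditions and the bounds $0\le y/L\le1$ form a totally unimodular system in $y/L$, and $x^*/L$ satisfies it.

Reverse the arcs with $y_a=L$. Feasible flows $x$ correspond, through $\xi_a=|x_a-y_a|$, to flows in the new graph whose supplies are $b$ minus the net outflows of $y$. These supplies are nonzero on at most $\kappa+1$ nodes and are smaller than $L$ in absolute value. We may therefore take $R=(\kappa+1)L$.

Since $y_a=x_a^*$ wherever $\bar w_a\neq0$, complementary slackness gives $w(x)=w(x^*)+\sum_a|\bar w_a|\xi_a$. Hence $g(x)=w(x^*)+\gamma(\xi)$, where

$$\gamma_a(\xi_a)=|\bar w_a|\xi_a+f_a\bigl(\mathbf 1[x_a>0]-x_a/L\bigr).$$

The last term lies in $[0,f_a]$ and vanishes when $\xi_a=0$. So Lemma 7 applies with $\ell_a=|\bar w_a|+f_a$.

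For an optimal $x$, we use $f_a\le Lw_a$ and $\xi_a\le x_a+y_a$ to obtain

$$\ell(\xi)\le w(x)-w(x^*)+L\bigl(w(x)+w(y)\bigr)\le(2L+1)\,\mathrm{OPT}.$$

Any $m\ge\max\{2,\,2(2L+1)/\epsilon\}$ gives the result. □

## 5. Conclusions

For every fixed capacity $L\ge2$, the approximation threshold of the single-origin NDCL problem is exactly $L$ unless P = NP. A minimum cost flow thus has the best possible worst-case guarantee, even when all arcs have the same costs. Strong inequalities, routing inequalities, and aggregate-flow inequalities from partitions with a fixed number of parts can help on particular instances, but together they leave the worst-case integrality gap unchanged.

With a fixed number of destinations, the problem has an approximation scheme. The exponent of its running time grows rapidly with $L/\epsilon$. It remains to determine whether such a scheme exists when $L$ is part of the input.

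## References

Ahuja, R.K., Magnanti, T.L., Orlin, J.B., 1993. Network Flows: Theory, Algorithms, and Applications. Prentice Hall.

Arora, S., Bollobás, B., Lovász, L., Tourlakis, I., 2006. Proving integrality gaps without knowing the linear program. Theory of Computing 2, 19–51.

Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M., 1998. Proof verification and the hardness of approximation problems. Journal of the ACM 45, 501–555.

Atamtürk, A., Gómez, A., Küçükyavuz, S., 2016. Three-partition flow cover inequalities for constant capacity fixed-charge network flow problems. Networks 67, 299–315.

Baker, B.S., 1994. Approximation algorithms for NP-complete problems on planar graphs. Journal of the ACM 41, 153–180.

Balinski, M.L., 1961. Fixed-cost transportation problems. Naval Research Logistics Quarterly 8, 41–54.

Chakrabarty, D., Chekuri, C., Khanna, S., Korula, N., 2015. Approximability of capacitated network design. Algorithmica 72, 493–514.

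Chakrabarty, D., Krishnaswamy, R., Li, S., Narayanan, S., 2013. Capacitated network design on undirected graphs, in: Proceedings of APPROX/RANDOM 2013.

Chen, Y., Li, S., Liang, Z., 2025. Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037.

Chopra, S., Gilboa, I., Sastry, S.T., 1998. Source sink flows with capacity installation in batches. Discrete Applied Mathematics 85, 165–192.

Cui, T., Mirchandani, P., n.d. Constant capacity multicommodity fixed-charge network design problems. Preprint.

Dinur, I., Guruswami, V., Khot, S., Regev, O., 2005. A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM Journal on Computing 34, 1129–1146.

Erdős, P., Sachs, H., 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe 12, 251–257.

Even, G., Kortsarz, G., Slany, W., 2005. On network design problems: Fixed cost flows and the covering Steiner problem. ACM Transactions on Algorithms 1, 74–101.

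Feige, U., 1998. A threshold of ln n for approximating set cover. Journal of the ACM 45, 634–652.

Padberg, M.W., Van Roy, T.J., Wolsey, L.A., 1985. Valid linear inequalities for fixed charge problems. Operations Research 33, 842–861.

Raz, R., 1998. A parallel repetition theorem. SIAM Journal on Computing 27, 763–803.

Trevisan, L., 2001. Non-approximability results for optimization problems on bounded degree instances, in: Proceedings of the 33rd ACM Symposium on Theory of Computing, pp. 453–461.
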